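# Perfect simulation faster than mixing: Fill's algorithm for repulsive models with three coding sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Møller and Schladitz combined Fill's rejection sampler with sandwiching in order to simulate repulsive models. We show that their algorithm, unchanged, can terminate exponentially sooner than any single-site Gibbs sampler mixes. The examples are uniform distributions on $n$ binary sites with forbidden pairs and triples and with three coding sets. The first has two modes of equal mass: the algorithm needs $O(n^2)$ sweeps, while mixing takes $2^{cn}$ updates. The second has neighbourhoods of size $O(\log^2 n)$, and the corresponding figures are $O(\log n)$ and $\exp(cn/\log^2 n)$. If weights are allowed, the acceptance probabilities for $3,\dots,M$ sweeps can approximate any non-decreasing sequence in $[0,1]$, so doubling the number of sweeps can be arbitrarily wasteful. Conversely, for binary models with two coding sets updated in turn, the gain over coupling from the past is at most a factor $O(\log n)$. For binary pairwise models on a fixed number of sites it is at most polynomial, whatever the starting state.

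*Keywords:* EXACT SIMULATION, FILL'S ALGORITHM, COUPLING FROM THE PAST, REPULSIVE MARKOV RANDOM FIELDS, GIBBS SAMPLER, MIXING TIME, HYPERGRAPH INDEPENDENT SETS, RESTART SCHEDULES

## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson (1996), waits until a Markov chain has forgotten every initial state. Its running time is therefore at least of the order of the mixing time. This also holds for the sandwiching versions for repulsive models of Kendall (1998), Häggström and Nelander (1998) and Møller (1999).

Fill (1998) gave an interruptible alternative based on rejection sampling. Møller and Schladitz (1998) extended it to repulsive models with two coding sets and then, by sandwiching, to general discrete repulsive models. We call the latter extension, their Algorithm 3, the *sandwich algorithm*. In their experiments it needed about as many loops as CFTP. They suggested that adding a fixed number of transitions after a rejection might be better than doubling. They also recorded Murdoch's observation that the algorithm can be started in any state. We ask how much faster than CFTP the sandwich algorithm can be, and what these two modifications can achieve.

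The closest earlier work is Dobrow and Fill (2003), on the general algorithm of Fill *et al.* (2000). For the non-reversible move-to-front chain they obtain an exponential gain over CFTP from a good starting state. They also give an attractive spin system on $n$ sites where the gain is a factor of about $n$, which disappears when the sweep is reversed. In our examples every single-site Gibbs sampler is slow, in any order of updating and under any coupling. The sandwich algorithm is nevertheless fast from its usual empty starting state, and in the two main examples all conditional occupation probabilities equal $0$ or $1/2$.

Section 2 recalls the algorithm and shows that no large gain is possible with two coding sets updated in turn. Sections 3 and 4 contain the two main examples, which use three coding sets and three-site interactions. In Section 5 we construct models with prescribed acceptance probabilities and compare doubling with adding. Section 6 gives a lower bound for binary pairwise models and arbitrary starting states, with constants depending on the number of sites. Open points are discussed in Section 7.

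## 2 Rejection sampling with sandwiching

All models below are binary. We identify $x\in\{0,1\}^I$, $I=\{1,\dots,n\}$, with its set of occupied sites. The target $\pi$ has support $\Omega$, and $\pi(\emptyset)>0$. Let $p_i(x)$ be the conditional probability that $i$ is occupied, given the other coordinates of $x$. The model is *repulsive* if every $p_i$ is decreasing. As in Møller and Schladitz (1998), $p_i$ is extended to all $y\subseteq I$ by
$$p_i(y)=\min\{p_i(x):x\in\Omega,\ x\subseteq y\setminus\{i\}\}.$$

The model has *coding sets* $I_1,\dots,I_k$ if these partition $I$ and no $p_i$ with $i\in I_j$ depends on the coordinates in $I_j$. We then number the sites of $I_1$ first, those of $I_2$ next, and so on. A forwards sweep visits $1,\dots,n$, and a backwards sweep visits $n,\dots,1$.

A Gibbs update of $X$ at $i$ takes a uniform number $r\in[0,1]$ and makes $i$ occupied if and only if $r<p_i(X)$. The corresponding update of a pair $L\subseteq U$ is
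$$i\in L\iff r<p_i(U),\qquad i\in U\iff r<p_i(L).\tag{1}$$
It preserves $L\subseteq X\subseteq U$, and it preserves the nesting of two pairs. The *sandwich* $(L_t,U_t)$ starts with $L_1=\emptyset$ and $U_1=\{i:r_i<p_i(\emptyset)\}$, where the $r_i$ are the numbers of the first sweep. It continues by backwards sweeps of (1).

**Sandwich algorithm (one loop of length $N$).**

1. From $X_0=\emptyset$, generate $X_1,\dots,X_N$ by forwards Gibbs sweeps.
2. Draw the uniform numbers for $N$ backwards sweeps, conditioned on their carrying $X_N$ through $X_{N-1},\dots,X_0$.
3. Run the sandwich with these numbers. Accept $X_N$ if $U_N=\emptyset$.

By Proposition 3 of Møller and Schladitz (1998), an accepted state has law $\pi$, and the probability of acceptance is
$$\alpha_N=P(U_N=\emptyset)/\pi(\emptyset).\tag{2}$$
On the right the sandwich is driven by independent, unconditioned uniform numbers. By nesting, $\alpha_N$ is non-decreasing. Also $\alpha_1=\alpha_2$, since for $N\le2$ the event $U_N=\emptyset$ says that $r_i\ge p_i(\emptyset)$ throughout the last sweep.

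Independent loops of lengths $N_1,N_2,\dots$ are run until one accepts. The *cost* of this schedule is the expected sum of the lengths used. Put
$$\ell=\min_N N/\alpha_N .$$
Since $N\ge\ell\alpha_N$, every schedule costs at least $\ell$, and the best constant schedule costs exactly $\ell$ (Luby *et al.*, 1993). If $\alpha_N\ge3/4$ for $N\ge N_0$, then doubling from $N_1=1$ costs $O(N_0)$.

We use a notion of mixing time that allows any order of updating. Let $t_{\rm mix}$ be the least $t$ such that some sequence of $t$ single-site Gibbs updates brings every initial state within total variation distance $1/4$ of $\pi$. The sites may be random, but they are chosen independently of the configurations. By the coupling inequality, CFTP based on such updates needs at least $t_{\rm mix}/4$ of them on average, however they are coupled.

The following result adapts arguments of Fill (1998) and Propp and Wilson (1996). We include it for comparison.

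**Proposition 1.** *For a binary repulsive model with two coding sets, updated in turn, and for all $N\ge2\ell$,*
$$1-\alpha_N\le e^{-N/(4\ell)},\qquad P(L_N\ne U_N)\le n\,e^{-N/(4\ell)}.$$
*Hence doubling costs $O(\ell)$, and the sandwich coalesces in $O(\ell\log 2n)$ sweeps on average.*

PROOF: Let $P$ and $\widetilde P$ be the kernels of the forwards and backwards sweeps, and let $N\ge2$. Let $Y$ agree with $L_N$ on $I_1$ and with $U_N$ on $I_2$, and let $Y'$ be the opposite combination. Then $Y$ has law $\widetilde P^{N-1}(\emptyset,\cdot)$. The law of $Y'$ is $P^{N-1}(\emptyset,\cdot)$ followed by one more update of $I_1$. Moreover, $U_N=\emptyset$ if and only if $Y=\emptyset$.

A backwards run ends in $\emptyset$ exactly when its last sweep empties $I_2$ and has $r_i\ge p_i(\emptyset)$ on $I_1$. Starting in $\emptyset$ makes the configuration on $I_2$ as large as possible after each sweep. Hence
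$$\widetilde P^{N-1}(y,\emptyset)\ge\widetilde P^{N-1}(\emptyset,\emptyset)=\alpha_N\pi(\emptyset)\quad\text{for all }y\in\Omega.\tag{3}$$
The same holds for $P$, by exchanging $I_1$ and $I_2$ and using $P^{N-1}(\emptyset,\emptyset)=\widetilde P^{N-1}(\emptyset,\emptyset)$. By time reversal, the laws of $Y$ and $Y'$ are both at least $\alpha_N\pi$. Therefore
$$P(L_N\neq U_N)\le\sum_i|P(i\in Y)-P(i\in Y')|\le n(1-\alpha_N).$$

Write $\widetilde P^{N-1}(\emptyset,\cdot)=\alpha_N\pi+(1-\alpha_N)\nu$ and apply (3) to $M-1$ further sweeps. This gives $1-\alpha_{N+M-1}\le(1-\alpha_N)(1-\alpha_M)$ for $M,N\ge2$. As $\alpha_1=\alpha_2$, some $M\ge2$ has $M/\alpha_M\le2\ell$. For $N\ge2\ell\ge M$ we obtain $1-\alpha_N\le(1-\alpha_M)^{\lfloor N/M\rfloor}\le e^{-N/(4\ell)}$. ∎

## 3 A model with two modes

A *hypergraph model* is given by a family of *edges*. These are sets of two or three sites, none containing another, and $\pi$ is uniform on the configurations that contain no edge. With pairs only, this is the hard-core model with activity 1.

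Say that $y$ *blocks* $i$ if $e\setminus\{i\}\subseteq y$ for some edge $e\ni i$. For every $y\subseteq I$, we have $p_i(y)=0$ if $y$ blocks $i$, and $p_i(y)=1/2$ otherwise. Call a site *proposed* in a sweep if its uniform number is below $1/2$. By (1), a site is put in $L$ if it is proposed and not blocked by $U$. It is put in $U$ if it is proposed and not blocked by $L$. Formula (2) becomes
$$\alpha_N=|\Omega|\,P(U_N=\emptyset).\tag{4}$$

We use the standard bottleneck bound. Each Gibbs update preserves $\pi$, so a chain started from $\pi(\cdot\mid S)$ has law at most $\pi/\pi(S)$ at all times. For a set $\partial$ disjoint from $S$,
$$P(\text{the chain visits }\partial\text{ within }t\text{ updates})\le t\,\pi(\partial)/\pi(S).\tag{5}$$

The first model consists of a random walk, a gate and a timer. When the gate is occupied, it cuts the range of the walk in two. In equilibrium the gate is almost always occupied, but after a start in $\emptyset$ the timer keeps it empty long enough for the walk to mix.

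Fix $\varepsilon\in(0,1)$. Let $\eta=\varepsilon/6$ and choose an integer $j_0$ with $(3/4)^{j_0}\le\eta$. For a large even $K$ put
$$q=\lfloor\eta K/2\rfloor,\quad \tau=2j_0K^2,\quad v=\lceil\log_2(\tau/\eta)\rceil,\quad M=\lceil2^v\ln(1/\eta)\rceil .$$
The sites are $c_1,\dots,c_K$, $d_1,\dots,d_K$, a *gate* $Z$ of $K$ sites and a *timer* $V$ of $v$ sites. Thus $n=3K+v$. The edges are

- $\{c_h,d_j\}$ for $h\le j$;
- $\{w,z\}$ for $w\in V$ and $z\in Z$;
- $\{z,d_j,c_h\}$ for $z\in Z$ and $K/2-q<j<h\le K/2+q$.

The coding sets are $I_1=\{c_1,\dots,c_K\}\cup V$, $I_2=\{d_1,\dots,d_K\}$ and $I_3=Z$.

**Proposition 2.** *There are $C,c>0$, depending only on $\varepsilon$, such that this model has the following properties for all large even $K$.*

*(a) $\alpha_N\ge1-\varepsilon$ for all $N\ge Cn^2$.*

*(b) There are disjoint sets $S_-,S_+$ with $\pi(S_-)=\pi(S_+)\ge\frac12-2^{-cn}$ such that no change of a single site leads from one to the other. Moreover, $t_{\rm mix}\ge2^{cn}$.*

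PROOF: *Counting.* Let $\Omega_0$ be the set of configurations of the $c$- and $d$-sites that contain no edge of the first kind. Let $g(x)$ be the largest $j$ with $d_j\in x$, or $0$ if there is none. In $\Omega_0$ there are $2^K$ configurations with $g=0$, and $2^{K-1}$ with each of the values $1,\dots,K$. So the law $\mu$ of $g$ under the uniform distribution on $\Omega_0$ has $\mu(0)=2/(K+2)$.

Put $\mathcal C=\{c_h:h\le K/2+q\}$ and $\mathcal D=\{d_j:j>K/2-q\}$. A member of $\Omega_0$ is compatible with a non-empty gate if and only if it misses $\mathcal C$ or misses $\mathcal D$. Exactly $(K/2-q+2)2^{K-1}$ members miss $\mathcal D$. The same number miss $\mathcal C$, because $c_h\leftrightarrow d_{K+1-h}$ is a symmetry of the model. Exactly $2^{K-2q}$ miss both. Taking the timer empty and the gate arbitrary, we get
$$|\Omega|\ge2^K(K-2q+2)2^{K-1}\ge(1-\eta)\,2^{2K}/\mu(0).\tag{6}$$

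*The two modes.* Let $S_-$ consist of the configurations meeting both $Z$ and $\mathcal C$, and $S_+$ of those meeting both $Z$ and $\mathcal D$. These sets are disjoint and have equal probability. Both are increasing subsets of $\Omega$, so no change of a single site leads from one to the other.

The remaining set $\partial$ has at most $2^v(K+2)2^{K-1}+2^K2^{K-2q}$ elements. Since $|\Omega|\ge2^{2K}$,
$$\pi(\partial)\le(K+2)2^{v-K}+2^{-2q},$$
which is exponentially small in $n$. By (5), a chain started from $\pi(\cdot\mid S_-)$ stays in $S_-$ for $t$ updates with probability at least $7/8$ whenever $t\le\pi(S_-)/(8\pi(\partial))$. Its distance from $\pi$ is then at least $3/8$. This proves (b).

*The timer.* Let $N\ge M+1$. For $\tau\le\nu<M$ let $E_\nu$ be the following event:

- among the last $M$ sweeps, the first in which no gate site is proposed is sweep $N-\nu$;
- some timer site is proposed in each of the sweeps $N-\nu,\dots,N-1$, and none in sweep $N$.

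On $E_\nu$ the gate, which is updated first, leaves $U$ in sweep $N-\nu$. The proposed timer sites then enter $L$ and block the gate in the next sweep. This repeats, so $U\cap Z=\emptyset$ from then on. The timer leaves $U$ in sweep $N$. The events $E_\nu$ are disjoint, and for large $K$
$$\sum_\nu P(E_\nu)\ge2^{-K}(1-2^{-K})^M\big[(1-2^{-v})^\tau-(1-2^{-v})^M\big]\ge2^{-K}(1-3\eta).\tag{7}$$

*The walk.* While $U\cap Z=\emptyset$, the triples block no $c$- or $d$-site. Suppose $g(U)=g$ just before the $c$-sites are updated. Then the first $c$-site in $L$ is the first proposed $c_h$ with $h>g$; put $h=K+1$ if there is none. In the next sweep $g(U)$ becomes the largest $j<h$ with $d_j$ proposed, or $0$.

This is an increasing random map of $\{0,\dots,K\}$. Its kernel $Q$ describes $g$ under the two-block Gibbs sampler on $\Omega_0$, so $Q$ is reversible with respect to $\mu$. It can also be realised by the increasing maps
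$$g\mapsto\max\{\min(g+\xi,K)-\xi',\,0\},$$
where $\xi,\xi'$ are independent and take the value $i\ge0$ with probability $2^{-i-1}$.

If the sum of $\xi'-\xi$ over $K^2$ consecutive steps is at least $K$, then the chain visits $0$ during those steps. The sum has mean $0$ and variance $4K^2$. By the central limit theorem, this event has probability above $1/4$ for large $K$. Once the chain from $K$ has visited $0$, it agrees with the chain from $0$. The two therefore agree after $\tau/2$ steps with probability at least $1-\eta$. Reversibility and the Cauchy–Schwarz inequality give
$$\frac{Q^\tau(K,0)}{\mu(0)}=\sum_g\frac{Q^{\tau/2}(K,g)\,Q^{\tau/2}(0,g)}{\mu(g)}\ge\Big(\sum_g\min\{Q^{\tau/2}(K,g),Q^{\tau/2}(0,g)\}\Big)^2\ge(1-\eta)^2 .$$

Let $F$ be the event that the last $\tau$ maps defined by the proposals carry $K$ to $0$, and that no $c$-site is proposed in sweep $N$. It is independent of the $E_\nu$, and $P(F)\ge(1-\eta)^2\mu(0)2^{-K}$. On $F\cap E_\nu$ we have $U_N=\emptyset$. Now (4), (6) and (7) give $\alpha_N\ge(1-\eta)^3(1-3\eta)\ge1-\varepsilon$. Since $M=O(n^2)$, this proves (a). ∎

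**Remark 1.** For a hypergraph model, $\alpha_1=\alpha_2=|\Omega|2^{-n}$. Ding and Mossel (2014) showed that this quantity controls the mixing time. Fei and Ferreira Pinto (2025, Theorem 1.4) give $t_{\rm mix}=O(n^2/\alpha_1)$; see also Chen and Peres (2026). So a loop of length at most two can accept with constant probability only if mixing is rapid. Proposition 2 shows that this does not extend to loops of polynomial length.

## 4 A model with small neighbourhoods

We now use many small gates, each with a timer whose duration is concentrated. Fix integers $k\ge6$ and $r\ge1$, and put
$$m=32kr,\qquad K=4k,\qquad s=9k .$$

We first choose an expander by the usual counting argument. Take $8k$ independent uniform permutations of $\{1,\dots,m\}$. The probability that they all map some $r$-set into one set of size $m/8=4kr$ is at most
$$\binom mr\binom m{m/8}8^{-8kr}\le\big(32ek\,(e/8)^{4k}\big)^r<1 .$$
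Fix permutations for which this does not happen. Let $\Gamma(u)$ be the set of images of $u$ other than $u$ itself, and let $\Gamma(R)=\bigcup_{u\in R}\Gamma(u)$. Then
$$|\Gamma(u)|\le8k,\qquad|\Gamma(R)|\ge(4k-1)r\quad\text{whenever }|R|=r.\tag{8}$$

The model has $m$ *cells*. Cell $u$ contains a set $A_u$ of $k$ sites, a site $b_u$, sites $c_{u,1},\dots,c_{u,K}$, and sets $D_{u,1},\dots,D_{u,K}$ of $s$ sites each. Its *gate* is $Z_u=D_{u,K}$. The edges are

- $\{a,b_u\}$ for $a\in A_u$;
- $\{c_{u,h},d\}$ for $d\in D_{u,j}$ and $h\le j$;
- $\{z,a,b_{u'}\}$ for $z\in Z_u$, $a\in A_u$ and $u'\in\Gamma(u)$.

The $A$- and $c$-sites form $I_1$, the $b$-sites form $I_2$, and the $D$-sites form $I_3$. There are $n=(36k^2+5k+1)m$ sites, and each shares an edge with at most $81k^2$ others.

**Proposition 3.** *For this model,*
$$\alpha_N\ge(1-2k2^{-k})^m\quad\text{for all }N>10k,\qquad\text{and}\qquad t_{\rm mix}\ge\tfrac12\,2^{m/32}.$$

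PROOF: *Acceptance.* A union of subsets of the $A$- and $D$-sets contains no edge, so $|\Omega|\ge2^{(k+sK)m}$. For each cell we give an event, depending only on the proposals in that cell, on which $U_N$ misses the cell. By (4), it suffices that this event has probability at least $2^{-k-sK}(1-2k2^{-k})$.

Drop the index $u$ and number the last $M=10k$ sweeps $1,\dots,M$. Let $g_0=K$. Let $g_t$ be the largest $j\le g_{t-1}$ such that a site of $D_j$ is proposed in sweep $t$, or $0$ if there is none. We require:

1. $g_{M-k}<K$ and $g_M=0$.
2. For each $t<M$ with $g_t<K$, the site $c_{g_t+1}$ is proposed in sweep $t$. No $c$-site is proposed in sweep $M$.
3. Some site of $A$ is proposed in each of the sweeps $M-k,\dots,M-1$, and in at least one of them $b$ is not proposed. No site of $A$ is proposed in sweep $M$.

We claim that after the $D$-updates of sweep $t$, the set $U$ misses $D_j$ for all $j>g_t$. For $g_t<j\le g_{t-1}$ this holds because no site of $D_j$ is proposed. For $j>g_{t-1}$, the site $c_{g_{t-1}+1}$ entered $L$ in the previous sweep, by induction and requirement 2, and it blocks $D_j$.

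In particular, $U$ misses the gate from sweep $M-k$ on. In these sweeps $U$ can block a site of $A$ only through $b$, whatever happens in the other cells. When $b$ is not proposed it leaves $U$, and the proposed sites of $A$ then enter $L$. They block $b$ in the next sweep, and this repeats. After sweep $M$ no site of the cell is in $U$.

Let $\nu$ be the number of $t<M$ with $g_t<K$. Requirement 1 says that $g_M=0$ and $k\le\nu<M$. For a given $\nu$ there are $\binom{K+\nu-1}{\nu}$ such sequences $(g_t)$, each of probability at least $2^{-sK}(1-2^{-s})^M$. Given the sequence, requirement 2 has probability $2^{-\nu-K}$.

Now $\binom{K+\nu-1}{\nu}2^{-\nu-K}=P(\Lambda=\nu)$, where $\Lambda$ is the number of heads before the $K$th tail of a fair coin. Since $E\,\theta^\Lambda=(2-\theta)^{-K}$, Markov's inequality with $\theta=1/2$ and $\theta=3/2$ gives
$$P(\Lambda<k)\le2^k(2/3)^{4k}\le2^{-k},\qquad P(\Lambda\ge M)\le2^{4k}(2/3)^{10k}\le2^{-k}.$$
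Requirement 3 is independent of the others and has probability $2^{-k}(1-2^{-k})^{k+1}$. The required bound follows from
$$M2^{-s}+2\cdot2^{-k}+(k+1)2^{-k}\le2k2^{-k}.$$

*Slow mixing.* Call cell $u$ *bad* in $x$ if $x$ misses $Z_u$ or meets $A_u$. Let $B(x)$ be the number of bad cells. It changes by at most one in each update.

The number of allowed configurations of the $c$- and $D$-sites of a cell with non-empty gate is $W_1=(2^s-1)2^{s(K-1)}$. Classifying by the first occupied $c$-site, the number with empty gate is
$$W_0=2^{s(K-1)}+\sum_{h=1}^K2^{s(h-1)+K-h}\le3\cdot2^{s(K-1)}\le2^{-8k}W_1 .$$
There are exactly $W_1^m2^m$ configurations with $B=0$.

Suppose the bad cells form an $r$-set $R$. Let $R_0$ be those with empty gate, and put $R_1=R\setminus R_0$. Then $b_{u'}$ is vacant for all $u'\in\Gamma(R_1)$. For given $R_0$ and $R_1$, the number of configurations is therefore at most
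$$W_1^m\,2^{-8k|R_0|}\,2^{kr}\,2^{m-|\Gamma(R_1)|}\le W_1^m2^m\,2^{kr-|\Gamma(R)|}.$$
By (8), and since $k\ge6$,
$$\frac{\pi(B=r)}{\pi(B=0)}\le\binom mr2^r\,2^{kr-(4k-1)r}\le(128ek\,8^{-k})^r\le2^{-kr}=2^{-m/32}.$$

Finally, fix the $c$- and $D$-sites. At least $2^{km}$ choices of the other sites are allowed, and at most $\binom mr2^{kr}2^m\le2^{3m}$ of them have $B\le r$. So $\pi(B\le r)\le2^{-3m}$. By (5), a chain started from $\pi(\cdot\mid B=0)$ has $B<r$ with probability at least $1/2$ after any $t\le\frac12 2^{m/32}$ updates. Its distance from $\pi$ then exceeds $1/4$. ∎

**Remark 2.** Take $k$ even and $r=2^{k/2}$. Then $k$ is of order $\log n$, and $1-\alpha_{10k+1}\le64k^22^{-k/2}\to0$. The neighbourhoods have size $O(\log^2n)$ and the algorithm with doubling costs $O(\log n)$ sweeps, while $t_{\rm mix}\ge\exp(cn/\log^2n)$.

**Remark 3.** Instead fix $k$ and let $r\to\infty$. The neighbourhoods are then bounded and $t_{\rm mix}$ is exponential in $n$. For any $\varepsilon>0$, if $k$ is large enough, the constant schedule $N=10k+1$ costs $O(t_{\rm mix}^{\varepsilon})$.

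## 5 Choosing the number of transitions

With two coding sets, the rejection probabilities decay geometrically on the scale $\ell$. With three coding sets and arbitrary weights, they can follow any non-increasing pattern from $N=3$ up to any finite horizon.

**Proposition 4.** *Let $0\le\gamma_3\le\dots\le\gamma_M\le1$ and $\varepsilon>0$. There is a binary repulsive model with three coding sets and interactions of at most three sites such that $\alpha_1=\alpha_2\le\varepsilon$ and $|\alpha_N-\gamma_N|\le\varepsilon$ for $3\le N\le M$.*

PROOF: Let $t\ge2$ and $0<\rho<1$, and put $\theta=\log(\rho/(1-\rho))$. Take binary variables $a_1,\dots,a_t,b_1,\dots,b_t,v,w,z$, and let $\log\pi$ equal, up to a constant,
$$\beta\Big[\sum_{j=1}^t(3a_j+b_j-2a_jb_j)-4z\sum_{j=2}^ta_jb_{j-1}+z-2zw+2v-vw\Big]+\theta w.\tag{9}$$
For $\beta>0$ this model is repulsive, with coding sets $\{a_1,\dots,a_t,w\}$, $\{b_1,\dots,b_t,v\}$ and $\{z\}$. We claim that
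$$\lim_{\beta\to\infty}\alpha_N=\begin{cases}0,&N\le2,\\ \rho,&3\le N\le t+1,\\ 1,&N\ge t+2.\end{cases}\tag{10}$$

We follow the algorithm itself and ignore events whose probability tends to zero. Let $G=\{a_1,\dots,a_t,v,z\}$ and $G'=\{a_1,\dots,a_t,v,w\}$. In the forwards run, $X_1=G'$ with probability $\rho$ and $X_1=G$ otherwise. All later states equal $G$.

In the backwards run let $X$ denote the retraced trajectory. Since $L\subseteq X\subseteq U$, no $b_j$ is ever in $L$. We use two facts.

- If the new value of $X$ has conditional probability tending to one, then its uniform number is asymptotically unconditioned.
- If $p_i(L)=p_i(X)$, then $U$ receives the same value at $i$ as $X$. The same holds with $L$ and $U$ exchanged.

By the second fact, once $L=X$ during the last sweep, all sites updated from then on leave $U$.

If $N\le2$, then $b_1$ is put in $U$ in the last sweep with probability tending to one. So the loop is rejected.

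Let $N\ge3$ and $X_1=G'$. In sweep $N-1$ the site $z$ leaves $X$. It also leaves $U$, because $p_z(L)=p_z(X)$. The log-odds at $U$ of $v$ and of every $a_j$ are now at least $\beta$, so these sites enter $L$. So does $w$, because $p_w(U)=p_w(X)$. Thus $L_{N-1}=X_1$, and the loop is accepted.

Let $N\ge3$ and $X_1=G$. Then $z\in U$ in the first $N-1$ sweeps. In sweeps $2,\dots,N-1$, the site $a_j$ enters $L$ if and only if $j=1$ or $b_{j-1}\notin U$. As long as the $a$-sites in $L$ form an initial segment, $b_j$ is put in $U$ if and only if $a_j\notin L$. By induction, $a_j\in L_i$ if and only if $j<i$, for $i\le N-1$.

If $N\le t+1$, it follows that $a_t\notin L_{N-1}$. Then $b_t\in U_N$, and the loop is rejected. If $N\ge t+2$, then $L_{N-1}\supseteq G\setminus\{z\}$. The last sweep first removes $z$ from $U$, as before. After that $L=X$, and the loop is accepted. This proves (10).

By (2), acceptance probabilities multiply when independent models are combined. After a small perturbation we may assume $0<\gamma_3<\dots<\gamma_M<\gamma_{M+1}:=1$. For $j=3,\dots,M$ take a copy of (9) with $t=j-1$ and $\rho=\gamma_j/\gamma_{j+1}$. In the combined model, $\alpha_N$ tends to $\prod_{j=N}^M\gamma_j/\gamma_{j+1}=\gamma_N$ for $3\le N\le M$, and to $0$ for $N\le2$. ∎

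For a fixed deterministic schedule, let $\mathcal W(\lambda)$ be the supremum of its cost over all binary repulsive models with three coding sets and $\ell\le\lambda$.

**Proposition 5.**

*(a) For doubling, from any initial length, $\mathcal W(13)=\infty$.*

*(b) For the schedule $N_j=j$, we have $\mathcal W(\lambda)\le6\lambda^2$.*

*(c) No non-decreasing schedule has $\mathcal W(\lambda)=o(\lambda^2)$ as $\lambda\to\infty$.*

PROOF: (a) Apply Proposition 4 with all $\gamma_N=1/4$ and $\varepsilon=0.01$. Then $\ell\le3/0.24<13$. If $N_j\le M$, loop $j$ is reached with probability at least $0.74^{j-1}$, so it contributes at least $1.48^{j-1}$ to the cost. Let $M\to\infty$.

(b) Let $N$ attain $\ell$. The number $T$ of loops is stochastically at most $N+T'$, where $T'$ is geometric with mean $1/\alpha_N$. The cost is at most $ET^2\le2N^2+4/\alpha_N^2\le6\ell^2$.

(c) For an integer $y\ge2$, take $\gamma_N=0$ for $N\le y$ and $\gamma_{y+1}=1$. Letting $\varepsilon\to0$ gives
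$$\sum_{j:N_j\le y}N_j\le\mathcal W(2y).\tag{11}$$
For $j\ge2$, take instead $\gamma_N=1/j$ up to a horizon $M\ge N_{2j}$. For small $\varepsilon$ we have $\ell\le4j$, and the first $2j$ loops are all run with probability at least $1/20$. Hence $jN_j\le20\,\mathcal W(4j)$.

Suppose $\mathcal W(\lambda)=o(\lambda^2)$. The last inequality gives $N_j=o(j)$. By (11), the number of $j$ with $2^{i-1}<N_j\le2^i$ is finite for every $i$ and is $o(2^i)$. So only $o(y)$ indices have $N_j\le y$, which contradicts $N_j=o(j)$. ∎

**Remark 4.** In this worst-case sense, the suggestion of Møller and Schladitz to add rather than double is correct for three coding sets. For two coding sets updated in turn it can gain only a constant factor, by Proposition 1. If the lengths may also decrease, the universal restart sequence of Luby *et al.* (1993) costs $O(\ell\log2\ell)$. The arguments for Proposition 5 are in the spirit of that paper; the new ingredient is that the unfavourable sequences $(\alpha_N)$ occur for the sandwich algorithm.

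**Remark 5.** Five sites already allow an unbounded gain. Let $\log\pi$ equal, up to a constant,
$$\beta\,[\,3a+b-2ab-4zab+z-2zw+2v-vw+w/2\,].$$
As $\beta\to\infty$, the case $X_1=G'$ in the proof of Proposition 4 has probability tending to one. The argument for that case is unchanged, so $\alpha_3\to1$. The configuration $\{b,v,z\}$ has probability at most $e^{-2\beta}$, and any update leaves it with probability at most $e^{-\beta}$. Hence $t_{\rm mix}\to\infty$.

## 6 Pairwise interactions

We show that the three-site term in Remark 5 cannot be avoided, even with a free choice of starting state. Consider the repulsive auto-logistic models (Besag, 1974)
$$\pi(x)\propto\exp\Big(\sum_ih_ix_i-\sum_{i<j}J_{ij}x_ix_j\Big),\qquad0\le J_{ij}=J_{ji}<\infty.\tag{12}$$
In Murdoch's variant the forwards run starts in $x\in\Omega$, and the loop is accepted if $L_N=U_N=x$. The calculation leading to (2) gives the acceptance probability
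$$\alpha_N(x)=P(L_N=U_N=x)/\pi(x);$$
see also Fill *et al.* (2000).

**Proposition 6.** *For every $n$ there is a constant $C_n$ with the following property. Take any model (12), or any hard-core model with positive site activities, on $n$ sites numbered in any order. For every $x\in\Omega$ and $N\ge1$, the mean number of sweeps until the unconditioned sandwich coalesces is at most $(2N/\alpha_N(x))^{C_n}$.*

PROOF: We may assume $\alpha_N(x)>0$. Put $\delta=\alpha_N(x)\,2^{-n}(4nN)^{-4^n}$. We show that
$$P(n\text{ sweeps of (1) from }(\emptyset,I)\text{ give }L=U)\ge(\delta^2/2)^{n^2}.\tag{13}$$
By nesting, the mean coalescence time is then at most $1+n(2/\delta^2)^{n^2}$. Since $\alpha_N(x)\le1$, this gives the assertion. Both sides of (13) converge as the $J_{ij}$ on the edges of a graph tend to infinity. So it suffices to treat (12).

*One likely path.* Run a triple $(L,X,U)$ for $N$ backwards sweeps from $(\emptyset,z,I)$, where $z\sim\pi$. By nesting, it ends in $(x,x,x)$ with probability at least $\alpha_N(x)\pi(x)$. The triple has $4^n$ states. Erasing the loops of a successful trajectory therefore leaves a path of fewer than $4^n$ single-site steps, taken at increasing times.

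There are at most $2^n(4nN)^{4^n}$ choices of $z$, of these times and of the outcomes of the steps. Each choice occurs with probability at most $\pi(z)$ times the product of the transition probabilities of its steps. So for some path from some $(\emptyset,z,I)$ to $(x,x,x)$, this quantity is at least $\delta\pi(x)$.

For a step of this path at site $i$, let $f$ be the conditional $\pi$-probability of the *old* value of $X_i$, given the other coordinates of $X$. Let $g$ be the conditional probability of the new values of $(L_i,U_i)$, given the old triple and the new value of $X_i$. Detailed balance for $X$ turns the bound into
$$\prod_{\text{steps}}fg\ge\delta.\tag{14}$$

*An attractive system.* Encode a pair $(l,u)$ as $\sigma=(l,1-u)\in\{0,1\}^{2n}$ and put
$$W(\sigma)=\exp\Big(\sum_ih_i(l_i+u_i)-\sum_{i\ne j}J_{ij}l_iu_j\Big).$$
Let $P_j(\sigma)$ be the conditional probability under $W$ that coordinate $j$ equals 1, and let $o_j=P_j/(1-P_j)$. Both are increasing in $\sigma$. For the two coordinates belonging to site $i$, the probabilities are $p_i(u)$ and $1-p_i(l)$, as in (1). These two coordinates do not interact.

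Let $\sigma$ encode $(L,U)$ and let $\xi$ encode $(X,X)$, so that $\sigma\le\xi$. Split each step of the path into two moves $(\sigma,\xi)\to(\sigma',\xi')$, each concerning one coordinate $j$. For either move,
$$f=\begin{cases}P_j(\xi),&\xi_j=1,\\1-P_j(\xi),&\xi_j=0,\end{cases}\qquad\text{and}\qquad g\le\frac{P_j(\sigma)}{P_j(\xi)}\quad\text{if }\sigma'_j=1 .$$

A *route* is a sequence in $\{0,1\}^{2n}$ that raises one coordinate at a time. Let $\kappa(\sigma,\xi)$ be the largest $\kappa\le1$ such that every $y$ with $\sigma\le y\le\xi$ has a route to $\xi$ along which $W\ge\kappa W(y)$. We claim that each move satisfies
$$\kappa(\sigma,\xi)\ge fg\,\kappa(\sigma',\xi').\tag{15}$$
Let $\sigma\le y\le\xi$, and write $y^0,y^1$ for $y$ with coordinate $j$ set to $0,1$. We modify the routes provided by $\kappa(\sigma',\xi')$, dropping repeated points.

- Suppose $\xi_j=0$ and $\sigma'_j=0$. Take the route from $y$ and set coordinate $j$ to 0 throughout. Each weight is unchanged or is multiplied by at least $1/o_j(\xi)\ge f$.
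- Suppose $\xi_j=0$ and $\sigma'_j=1$. Take the route from $y^1$ and set coordinate $j$ to 0 throughout. Each ratio to the initial weight is multiplied by at least $o_j(\sigma)/o_j(\xi)\ge fg$.
- Suppose $\xi_j=1$ and $\xi'_j=0$. Take the route from $y^0$. If $y_j=1$, set coordinate $j$ to 1 throughout; no ratio to the initial weight decreases, because $o_j$ is increasing. If $y_j=0$, raise $j$ at the end, which multiplies the last weight by $o_j(\xi)\ge f$.
- Suppose $\xi_j=\xi'_j=1$. If $y\ge\sigma'$, use its route. Otherwise $y_j=0$ and $\sigma'_j=1$. First raise $j$, which multiplies the weight by $o_j(y)\ge P_j(\sigma)\ge fg$, and then follow the route from $y^1$.

This proves (15). At the end of the path $\sigma=\xi$, so $\kappa=1$. At its start $\sigma=0$ and $\xi=\zeta:=(z,1-z)$. By (14) and (15), $\kappa(0,\zeta)\ge\delta^2$.

*Coalescence.* Consider the first step of each route. Every $y\le\zeta$ other than $\zeta$ has a coordinate $j$ with $y_j<\zeta_j$ and $P_j(y)\ge\delta^2/2$. The vector $\zeta$ has exactly one coordinate equal to 1 for each site. We can therefore list these coordinates as $j_1,\dots,j_n$ so that $P_{j_k}(y^{(k-1)})\ge\delta^2/2$, where $y^{(k)}$ is the indicator of $\{j_1,\dots,j_k\}$.

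For $1\le k\le t\le n$, require that the number used in sweep $t$ at the site of $j_k$ would set this coordinate to 1 in the state $y^{(k-1)}$. These are at most $n^2$ independent requirements, each of probability at least $\delta^2/2$. If they all hold, monotonicity gives $\sigma\ge y^{(t)}$ after sweep $t$. After sweep $n$ we have $U\subseteq z\subseteq L$, so $L=U$. This proves (13). ∎

## 7 Discussion

For binary models with two coding sets updated in turn, CFTP needs at most a logarithmic factor more sweeps than the sandwich algorithm. With a third coding set and three-site interactions the factor can be exponential. The reason is that step 2 of the algorithm retraces the start of the forwards run. A gate that takes exponentially long to empty in equilibrium is then emptied by the conditioning, and it leaves the upper process as well.

Our models were built for this purpose, and we make no claim of such a gain for the hard-core or auto-Poisson model on a lattice. The constant $C_n$ in Proposition 6 grows rapidly, so that result says little about large pairwise systems. We do not know whether, for pairwise models, the coalescence time is bounded by a fixed polynomial in $n$ and $N/\alpha_N(x)$. Nor do we know whether the gain in Remark 3 can be made superpolynomial with bounded neighbourhoods and bounded weights.
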